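# An order-preserving nonexpansive semigroup on L¹ with no accretive generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a strongly continuous semigroup of order-preserving, integral-preserving nonlinear isometries of the whole space $L^1[0,1]$ into itself which no accretive operator generates, either by the exponential formula or in the sense of mild solutions. The points with Lipschitz trajectories are nevertheless dense. In the other direction, every nonexpansive semigroup on the whole of $\ell^1(\Gamma)$ has an m-accretive generator. Together with Baillon's theorem, this settles the converse of the Crandall–Liggett theorem for semigroups defined on all of $L^p(\mu)$, with $\mu$ σ-finite and $1\le p<\infty$: it holds exactly when $p>1$ or $\mu$ is purely atomic.

## 1 Introduction

Throughout, $X$ is a real Banach space. A family $S=\{T(h):0\le h<\infty\}$ of self-maps of a closed convex set $C\subseteq X$ is a *nonexpansive semigroup* if, for all $x,y\in C$ and $h,r\ge0$:

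1. $T(0)x=x$;
2. $T(h+r)=T(h)T(r)$;
3. $\|T(h)x-T(h)y\|\le\|x-y\|$;
4. $h\mapsto T(h)x$ is continuous.

Crandall and Liggett [2] proved that every m-accretive operator $A$ produces a family with these four properties on $\overline{D(A)}$, through the formula
$$T(h)x=\lim_{n\to\infty}\Big(I+\frac hnA\Big)^{-n}x. \tag{1.1}$$
We study the converse, the *generation problem* (in short GP): given $S$, find an accretive operator $A$ such that all trajectories of $S$ solve
$$u'+Au\ni0. \tag{1.2}$$

Our starting point is the paper [1], where a viscosity method solves a split equilibrium problem together with the fixed point problem for $S$ in Hilbert space. Following Shimizu and Takahashi [3], the method sees $S$ only through its integral means. The basic implicit scheme of this kind, studied by Plubtieng and Punpaeng [4], is
$$x_n=\alpha_nf(x_n)+(1-\alpha_n)\frac1{s_n}\int_0^{s_n}T(r)x_n\,dr, \tag{1.3}$$
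where $f$ is a strict contraction and $s_n\to\infty$. If instead $s_n\to0$ with $\alpha_n$ proportional to $s_n$, then (1.3) is a discretized resolvent equation for the unknown operator $A$. So GP asks whether the four axioms used by these methods conceal an operator that such schemes could recover.

In 1969, Kōmura [5] solved GP in Hilbert spaces; see also Crandall and Pazy [6]. It follows that the fixed point problem in [1] is a maximal monotone inclusion.

In 1971, Crandall and Liggett [7] solved GP in finite-dimensional spaces and showed that the generator need not be unique. They also showed in [2] that a semigroup of the form (1.1) may have no differentiable trajectory. Thus a lack of differentiability does not by itself obstruct GP.

In 1978, Baillon [8] solved GP in uniformly smooth spaces, which include $L^p$ for $1<p<\infty$.

In 1981, Reich [9] extended this to reflexive spaces with a uniformly Gâteaux differentiable norm. Ha and Jung [10] give an account of the problem and of these results.

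These theorems do not cover $L^1$. Yet $L^1$ is where (1.1) has many of its main applications, such as scalar conservation laws [11], whose semigroups preserve order and mass.

We show that GP has a negative answer in this very class, for a semigroup defined on the whole space. We also show that the answer on $\ell^1(\Gamma)$ is positive. For our example, the scheme (1.3) with $s_n\to0$ and $\alpha_n/s_n\to\kappa\in(0,\infty)$ has no norm-convergent subsequence unless $f(0)=0$.

The example is the evolution semigroup, in the sense of Howland [12], of a flow that rounds real numbers at random to coarser and coarser dyadic grids. Like Alspach's map [13], it pushes functions isometrically towards a discrete set of values. The obstruction is modelled on the absence of a strong solution for sticky Brownian motion, due to Chitashvili [14]. The device of comparing two nearly identical copies of the noise comes from Tsirelson [15] and Warren [16]. Our proof does not use the results of these papers.

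## 2 Preliminaries

From now on, all semigroups are defined on the whole space.

**Definition 2.1** An operator $A\subseteq X\times X$ is *accretive* if
$$\|y-y'\|\le\|y-y'+\lambda(v-v')\|\qquad\text{for all }(y,v),(y',v')\in A,\ \lambda>0.$$
It is *m-accretive* if, moreover, $I+\lambda A$ is onto for one (equivalently, every) $\lambda>0$. The *bracket* of $x,y\in X$ is
$$[x,y]=\lim_{\lambda\downarrow0}\frac{\|x+\lambda y\|-\|x\|}{\lambda}=\inf_{\lambda>0}\frac{\|x+\lambda y\|-\|x\|}{\lambda}.$$

**Remark 2.1** The bracket is upper semicontinuous. It satisfies $|[x,y]|\le\|y\|$, $[y,-y]=-\|y\|$, and $[\theta x,y]=[x,y]$ for $\theta>0$. In an $L^1$ space,
$$[x,y]=\int_{\{x\ne0\}}y\operatorname{sgn}x+\int_{\{x=0\}}|y|. \tag{2.1}$$

**Definition 2.2** A *mild solution* of (1.2) is a continuous function which, on each interval $[0,b]$, is a uniform limit of step functions given by implicit Euler schemes
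$$\frac{x_i-x_{i-1}}{t_i-t_{i-1}}+Ax_i\ni\varepsilon_i,$$
whose mesh and total error $\sum_i(t_i-t_{i-1})\|\varepsilon_i\|$ tend to zero. We say that $A$ *generates* $S$ if every trajectory of $S$ is a mild solution of (1.2).

This notion includes (1.1) and imposes no range condition on $A$.

**Lemma 2.1** ([2], Bénilan [17]; see also [18]) *Let $A$ be accretive.*

(i) *Every mild solution $u$ of (1.2) takes its values in $\overline{D(A)}$ and satisfies*
$$\|u(t)-y\|\le\|u(s)-y\|+\int_s^t[u(r)-y,-v]\,dr,\qquad (y,v)\in A,\ \ 0\le s\le t. \tag{2.2}$$

(ii) *If $A$ is m-accretive and $x\in\overline{D(A)}$, then the limit in (1.1) is a mild solution. It is the only continuous function with $u(0)=x$ that satisfies (2.2).*

**Definition 2.3** A pair $(y,v)\in X\times X$ is *compatible* with $S$ if
$$\|T(h)z-y\|\le\|z-y\|+\int_0^h[T(r)z-y,-v]\,dr\qquad\text{for all }z\in X,\ h\ge0. \tag{2.3}$$

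By Lemma 2.1(i), an accretive generator of $S$ has dense domain and consists of compatible pairs.

The next lemma is a version of an estimate that is classical in work on GP.

**Lemma 2.2** *Let $\nu$ be a probability measure on $[0,s]$ with mean $\sigma>0$. Let $y\in X$ and $v=\sigma^{-1}\big(y-\int T(\rho)y\,d\nu(\rho)\big)$. For $z\in X$, put $u(r)=T(r)z$ and $\delta=\sup_{\rho\le s}\|T(\rho)z-z\|$. Then, for all $h,\lambda>0$,*
$$\|u(h)-y\|-\|z-y\|\le\int_0^h\frac{\|u(r)-y-\lambda v\|-\|u(r)-y\|}{\lambda}\,dr+2\delta\Big(1+\frac h\lambda\Big). \tag{2.4}$$

**Proof.** Put $g(r)=\|u(r)-y\|$. We have $(\lambda+\sigma)y=\sigma(y+\lambda v)+\lambda\int T(\rho)y\,d\nu$, and $\|u(r)-T(\rho)y\|\le g(r-\rho)$ for $r\ge s$. Hence
$$\frac1\sigma\int\big(g(r)-g(r-\rho)\big)\,d\nu(\rho)\le\frac{\|u(r)-y-\lambda v\|-g(r)}{\lambda},\qquad r\ge s.$$
Integrate over $r\in[s,s+h]$, and note that $\|u(r+\rho)-u(r)\|\le\delta$ for $\rho\le s$. The left side becomes
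$$\frac1\sigma\int\Big(\int_{s+h-\rho}^{s+h}g-\int_{s-\rho}^sg\Big)d\nu(\rho)\ge g(h)-g(0)-2\delta .$$
On the right side, moving the interval of integration to $[0,h]$ costs at most $2h\delta/\lambda$. ∎

**Lemma 2.3** *Let a bounded sequence $\{d_n\}$ in $\ell^1(\Gamma)$ converge coordinatewise to $d$ along an ultrafilter $\mathcal U$. Then $d\in\ell^1(\Gamma)$, and for $w\in\ell^1(\Gamma)$ and $\theta\in\mathbb R$,*
$$\lim_{\mathcal U}\|w+\theta(d_n-d)\|=\|w\|+|\theta|\lim_{\mathcal U}\|d_n-d\|.$$

This well-known identity is immediate for finitely supported $w$, and follows in general by density.

We now introduce the rounding flow. Let $\Omega_0$ be any probability space. It may be taken to be a single point everywhere except in Corollary 3.1. Let $(\Omega,\mathbb P)$ be the product of $\Omega_0$ with the space of independent fair coins $b_{n,j}\in\{0,1\}$, where $n\ge0$ and $j\in\mathbb Z$.

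We say that $b_{n,j}$ has *level* $n$ and is *tossed at time* $j4^{-n}$. Let $\mathcal F_t$ be generated by $\Omega_0$, the null sets, and the coins tossed at times $\le t$. Let $b_n(s)$ be the first coin of level $n$ tossed strictly after time $s$.

**Definition 2.4** Write $\lfloor x\rfloor_k=2^{-k}\lfloor2^kx\rfloor$ and
$$V_k(s)=\sum_{n\ge k}b_n(s)2^{-n-1}.$$
For $s<t$, let $k(s,t)$ be the least $k\ge0$ such that $(s,t]$ meets $4^{-k}\mathbb Z$. The *rounding flow* is
$$\phi_{s,t}(x)=\lfloor x+V_k(s)\rfloor_k,\qquad k=k(s,t),\quad x\in\mathbb R. \tag{2.5}$$
We also put $\phi_{s,s}(x)=x$.

**Lemma 2.4** *Fix $s<t$ and write $k=k(s,t)$.*

(i) *The map $\phi_{s,t}$ depends only on coins tossed in $(s,t]$. It is nondecreasing and takes values in $2^{-k}\mathbb Z$. Moreover, $|\phi_{s,t}(x)-x|\le2^{-k}$, $\phi_{s,t}(x+K)=\phi_{s,t}(x)+K$ for $K\in\mathbb Z$, and $\phi_{s,t}(0)=0$ almost surely.*

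(ii) *$\mathbb E\phi_{s,t}(x)=x$ and $\mathbb E|\phi_{s,t}(x)-\phi_{s,t}(y)|=|x-y|$ for all $x,y\in\mathbb R$.*

(iii) *If $s<u<t$, then $\phi_{u,t}\circ\phi_{s,u}=\phi_{s,t}$ almost surely.*

(iv) *If $t-s\le1$, then $2^{-k}\ge\frac12\sqrt{t-s}$. For fixed $s$, $k(s,t)\to\infty$ as $t\downarrow s$.*

**Proof.** The grids $4^{-n}\mathbb Z$ increase with $n$, so $b_n(s)$ is tossed in $(s,t]$ for all $n\ge k$. The variable $V_k(s)$ is uniform on $[0,2^{-k}]$. This gives (i) and the first identity in (ii). The second identity follows by monotonicity.

For (iii), put $i=k(s,u)$ and $l=k(u,t)$, so that $k=\min(i,l)$. Almost surely, $V_n(u)<2^{-n}$ for all $n$. Let $y=\phi_{s,u}(x)\in2^{-i}\mathbb Z$. If $l\ge i$, then $\phi_{u,t}(y)=y=\phi_{s,t}(x)$.

Suppose that $l<i$. For $n<i$, no coin of level $n$ is tossed in $(s,u]$, so $b_n(u)=b_n(s)$. The number $w=\sum_{l\le n<i}b_n(s)2^{-n-1}$ lies in $2^{-i}\mathbb Z$. Therefore
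$$\lfloor y+V_l(u)\rfloor_i=\lfloor y+w+V_i(u)\rfloor_i=y+w=\lfloor x+V_l(s)\rfloor_i .$$
Applying $\lfloor\cdot\rfloor_l$ to both ends gives (iii).

For (iv), note that $k$ is at most the least $n\ge0$ with $4^{-n}\le t-s$. Also, for each $n$, the interval $(s,t]$ misses $4^{-n}\mathbb Z$ once $t$ is close enough to $s$. ∎

Let $\Pi$ be the product of Lebesgue measure and $\mathbb P$ on $\mathbb R\times\Omega$. Write $F_t=F(t,\cdot)$, and put
$$\mathcal X=\{F\in L^1(\Pi):\ F_t\text{ is }\mathcal F_t\text{-measurable for almost every }t\}.$$
Let $\mathcal P$ be the σ-algebra generated by the sets $(s,t]\times B$ with $B\in\mathcal F_s$. By a *step function* we mean a finite sum $\sum_i\xi_i1_{(a_i,a_{i+1}]}$, where $a_i=i4^{-n}$ for some $n$ and $\xi_i\in L^1(\mathcal F_{a_i})$.

**Lemma 2.5** *Step functions are dense in $\mathcal X$, and $\mathcal X=L^1(\mathcal P,\Pi)$. There is a linear lattice isometry of $\mathcal X$ onto $L^1(\Omega_0\times[0,1])$.*

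**Proof.** The space $\mathcal X$ is closed and contains $L^1(\mathcal P,\Pi)$. Given $F\in\mathcal X$, consider the function equal to $4^n\int_{a_{i-1}}^{a_i}F_r\,dr$ on $(a_i,a_{i+1}]$. It converges to $F$ in $L^1(\Pi)$ as $n\to\infty$, and its truncations in time are step functions. This proves the first two claims.

If $\Omega_0$ is a point, then $(\mathcal P,\Pi)$ is σ-finite, nonatomic and countably generated up to null sets. A change of density and Carathéodory's isomorphism theorem identify its $L^1$ space with $L^1[0,1]$. In general, $\mathcal P$ is, up to null sets, the product of this σ-algebra with that of $\Omega_0$. ∎

A lattice isometry between $L^1$ spaces preserves integrals, because $\int F=\|F^+\|-\|F^-\|$.

## 3 Main Result

**Theorem 3.1** *There is a nonexpansive semigroup $S=\{T(h):0\le h<\infty\}$ on the whole space $L^1[0,1]$ with the following properties.*

(i) *Each $T(h)$ is an isometry into $L^1[0,1]$ that preserves order and integrals and fixes $0$.*

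(ii) *The points with Lipschitz trajectories are dense.*

(iii) *The only pair compatible with $S$ is $(0,0)$.*

*Consequently, no accretive operator generates $S$. The same holds on $L^1(\Omega_0\times[0,1])$ for every probability space $\Omega_0$.*

**Proof.** By Lemma 2.5, it suffices to work on $\mathcal X$. Define
$$(T(h)F)_t=\phi_{t-h,t}(F_{t-h}). \tag{3.1}$$

**Step 1. $S$ is a nonexpansive semigroup satisfying (i) and (ii).**

The map $\phi_{t-h,t}$ is independent of $\mathcal F_{t-h}$. Hence Lemma 2.4 and Fubini's theorem show that $T(h)$ maps $\mathcal X$ into itself, satisfies (i), and obeys the semigroup law.

If $F\in\mathcal X$ vanishes for $|t|>R$, then
$$\|T(h)F-F\|\le\int_{-R}^R2^{-k(s,s+h)}\,ds+\|F_{\cdot-h}-F\|_{L^1(\Pi)}\longrightarrow0\quad\text{as }h\downarrow0.$$
Such functions are dense and the maps $T(h)$ are nonexpansive. Thus all trajectories are continuous.

Let $F=\sum_i\xi_i1_{(a_i,a_{i+1}]}$ be a step function vanishing for $|t|>R$. By refining the grid, we may take $n$ as large as we wish. Put $G_t=\phi_{a_i,t}(\xi_i)$ for $t\in(a_i,a_{i+1}]$. Then $\|G-F\|\le2R\,2^{-n}$.

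For $h<4^{-n}$, Lemma 2.4(iii) gives $(T(h)G)_t=G_t$ outside the intervals $(a_i,a_i+h]$. Hence
$$\|T(h)G-G\|\le2h\sum_i\mathbb E|\xi_i|,$$
and the trajectory of $G$ is Lipschitz. This proves (ii).

The pair $(0,0)$ is compatible by (i). For the rest of the proof, let $(F,v)$ be any compatible pair. Taking $z=F$ in (2.3), we obtain
$$\|T(h)F-F\|\le h\|v\|. \tag{3.2}$$

**Step 2. A conditional form of (3.2).** Put
$$e_s^h=\phi_{s,s+h}(F_s)-F_{s+h},\qquad W_s^h=\int_s^{s+h}|v_r|\,dr .$$
We claim that, for each $h>0$ and almost every $s$,
$$\mathbb E\big[\,|e_s^h|-W_s^h\ \big|\ \mathcal F_s\big]\le0. \tag{3.3}$$

Let $B\in\mathcal P$ have finite measure, let $K$ be a positive integer, and put $z^\pm=F\pm K1_B$. By Lemma 2.4(i),
$$(T(r)z^\pm-F)_{s+r}=e_s^r\pm K1_B(s,\cdot).$$
Add the inequalities (2.3) for $z^+$ and $z^-$. Since $|e+K|+|e-K|\ge2K$, the resulting left side is at least
$$2K\Pi(B)+2\int_{B^c}|e^h|\,d\Pi.$$
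On the right side, the two norms add up to $2K\Pi(B)$. The two integrands given by (2.1) add up to at most $2|v_{s+r}|$, and they cancel on $B\cap\{|e^r|<K\}$. Letting $K\to\infty$, we get by dominated convergence
$$\int_{B^c}\big(|e^h|-W^h\big)\,d\Pi\le0.$$

Every set in $\mathcal P$ is a decreasing limit of such sets $B^c$, so the inequality holds over every set in $\mathcal P$. The left side of (3.3) is obtained by integrating out the coins tossed after time $s$. It therefore defines an element of $\mathcal X=L^1(\mathcal P,\Pi)$, which has the same integrals over sets in $\mathcal P$ as $|e^h|-W^h$. This proves (3.3).

**Step 3. Over a short time, $F$ follows the flow exactly outside a small set.** We show that
$$\Pi\{T(r)F\ne F\}\le5\sqrt r\,\|v\|,\qquad0<r\le1. \tag{3.4}$$

Let $0<\rho\le1$. By Lemma 2.4(i) and (iv), the function $T(\rho)T(\rho)F-T(\rho)F$ has modulus at least $\frac12\sqrt\rho$ wherever it is nonzero. By (3.2), its norm is at most $\rho\|v\|$. Hence
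$$\Pi\{T(2\rho)F\ne T(\rho)F\}\le2\sqrt\rho\,\|v\|.$$
Apply this with $\rho=r2^{-l}$ for $l\ge1$. Outside the union of the resulting sets, $T(r)F=T(r2^{-l})F$ for all $l$. Since $T(r2^{-l})F\to F$ and $2\sum_{l\ge1}2^{-l/2}<5$, we obtain (3.4).

**Step 4. Comparison of two copies.** Fix an integer $c$ and put
$$Z_t=\phi_{t,c}(F_t),\qquad t<c.$$
Since $k(t,c)=0$, each $Z_t$ is integer-valued. For $0<h\le1$, put
$$p(h)=\int_{-\infty}^{c-h}\mathbb P(Z_{a+h}\ne Z_a)\,da.$$
We show that, for every $M>0$,
$$p(h)\le2h\,\big\|(|v|-M)^+\big\|+10Mh^{3/2}\|v\|. \tag{3.5}$$

Fix $m\ge0$. On a larger probability space, take a second family of coins $b'_{n,j}$. For $n\le m$, let $b'_{n,j}=b_{n,j}$. For $n>m$, let the $b'_{n,j}$ be new independent fair coins. The coordinate in $\Omega_0$ is shared. A prime denotes the same random variable, event or σ-algebra computed from $b'$.

Let $H_a=\{Z_{a+h}\ne Z_a\}$, and let $\mathcal G_m$ be generated by $\Omega_0$ and the coins of level at most $m$. The two copies are conditionally independent given $\mathcal G_m$. By the martingale convergence theorem,
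$$\mathbb P(H_a\cap H_a')=\mathbb E\big[\mathbb P(H_a\mid\mathcal G_m)^2\big]\longrightarrow\mathbb P(H_a)\quad\text{as }m\to\infty. \tag{3.6}$$

Next, fix $N\ge1$ and put $\varepsilon=h/N$, $t_j=a+j\varepsilon$ and $I_j=(t_{j-1},t_j]$. For almost every $a<c-h$, each $F_{t_j}$ lies in $L^1(\mathcal F_{t_j})$, and (3.3) holds at each $t_j$ with step $\varepsilon$. For such $a$ and $1\le j\le N$, write
$$e_j=e^\varepsilon_{t_{j-1}},\qquad W_j=W^\varepsilon_{t_{j-1}},\qquad L_j=\{F_{t_j}\ne\phi_{a,t_j}(F_a)\},\qquad Q_j=\{Z_{t_j}\ne Z_{t_{j-1}}\}.$$
By Lemma 2.4(iii), $\{Z_{t_j}\ne Z_a\}\subseteq L_j$ up to a null set.

On $H_a\cap H_a'$, there is a first index $j\ge1$ for which both $Z_{t_j}\ne Z_a$ and $Z'_{t_j}\ne Z'_a$. At this index, at least one of the two copies changes its value. So $L_j\cap Q_j'$ or $L_j'\cap Q_j$ occurs, and by symmetry
$$\mathbb P(H_a\cap H_a')\le2\sum_{j=1}^N\mathbb P(L_j\cap Q_j').$$

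The integers $Z'_{t_j}$ and $Z'_{t_{j-1}}$ are the images of $F'_{t_j}$ and $F'_{t_j}+e_j'$ under $\phi'_{t_j,c}$. This map is independent of $\mathcal F_{t_j}\vee\mathcal F'_{t_j}$. By Lemma 2.4(ii), the conditional probability of $Q_j'$ given this σ-algebra is at most $|e_j'|$. Therefore
$$\mathbb P(H_a\cap H_a')\le2\sum_{j=1}^N\mathbb E\big[1_{L_j}|e_j'|\big]. \tag{3.7}$$

Suppose first that $I_j$ misses $4^{-m}\mathbb Z$. Then no shared coin is tossed in $I_j$, so the primed coins tossed in $I_j$ are independent of $\mathcal F_{t_j}\vee\mathcal F'_{t_{j-1}}$. Since $|e_j'|-W_j'$ is $\mathcal F'_{t_j}$-measurable, (3.3) gives
$$\mathbb E\big[\,|e_j'|-W_j'\ \big|\ \mathcal F_{t_j}\vee\mathcal F'_{t_{j-1}}\big]=\mathbb E\big[\,|e_j'|-W_j'\ \big|\ \mathcal F'_{t_{j-1}}\big]\le0.$$
As $L_j\in\mathcal F_{t_j}$, it follows that
$$\mathbb E\big[1_{L_j}|e_j'|\big]\le\mathbb E\big[1_{L_j}W_j'\big]\le M\varepsilon\,\mathbb P(L_j)+\int_{I_j}\mathbb E(|v_r|-M)^+\,dr. \tag{3.8}$$

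Suppose now that $I_j$ meets $4^{-m}\mathbb Z$. Then $I_j$ lies in the closed $\varepsilon$-neighbourhood $U_\varepsilon$ of $4^{-m}\mathbb Z$, and (3.3) gives
$$\mathbb E\big[1_{L_j}|e_j'|\big]\le\mathbb E|e_j|\le\int_{I_j\cap U_\varepsilon}\mathbb E|v_r|\,dr. \tag{3.9}$$

By (3.4),
$$\int\mathbb P(L_j)\,da\le\Pi\{T(j\varepsilon)F\ne F\}\le5\sqrt h\,\|v\|.$$
Insert (3.8) and (3.9) into (3.7) and integrate in $a$. This yields
$$\int_{-\infty}^{c-h}\mathbb P(H_a\cap H_a')\,da\le10Mh^{3/2}\|v\|+2h\big\|(|v|-M)^+\big\|+2h\int_{U_\varepsilon}\mathbb E|v_r|\,dr.$$
The left side does not depend on $N$. As $N\to\infty$ with $m$ fixed, the last term tends to zero. Letting $m\to\infty$ and using (3.6) and Fatou's lemma, we obtain (3.5).

**Step 5. $F=0$ and $v=0$.** Divide (3.5) by $h$, let $h\downarrow0$, and then let $M\to\infty$. This gives $p(h)/h\to0$. Splitting a unit interval into $n$ equal parts, we get
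$$p(1)\le n\,p(1/n)\longrightarrow0.$$
Thus $Z_{a+1}=Z_a$ almost surely, for almost every $a<c-1$.

By Lemma 2.4, $\mathbb E|Z_a|=\mathbb E|F_a|$. Since $c$ is arbitrary, the integrable function $a\mapsto\mathbb E|F_a|$ is periodic on $\mathbb R$. Hence $F=0$.

Finally, take $z=v$ in (2.3). Since $\|T(h)v\|=\|v\|$, we have
$$0\le\frac1h\int_0^h[T(r)v,-v]\,dr.$$
Upper semicontinuity gives $0\le[v,-v]=-\|v\|$. So $v=0$, which proves (iii).

An accretive generator would have dense domain and would consist of compatible pairs. By (iii), there is none. ∎

For purely atomic measures, the answer is the opposite one.

**Theorem 3.2** *For every set $\Gamma$, every nonexpansive semigroup on the whole space $\ell^1(\Gamma)$ is given by (1.1) for some densely defined m-accretive operator $A$.*

**Proof.** We follow the finite-dimensional argument of [7], with Lemma 2.3 in place of compactness.

The operator $A_n=n(I-T(1/n))$ is accretive. By the contraction principle, the equation $y+A_ny=x$ has a unique solution $y=J_nx$. Put $\delta_x(h)=\sup_{r\le h}\|T(r)x-x\|$. Apply Lemma 2.2 with $\nu$ the point mass at $1/n$, $y=J_nx$, $z=x$ and $h=\lambda=1$. This gives
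$$\|x-J_nx\|\le7\delta_x(1).$$
Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $Jx$ be the coordinatewise limit of $J_nx$ along $\mathcal U$, and define
$$A=\{(Jx,\,x-Jx):x\in\ell^1(\Gamma)\}.$$
Then $I+A$ is onto.

We first show that $A$ is accretive. Given $x$ and $x'$, put
$$w=x-x',\qquad d_n=J_nx-J_nx',\qquad d=Jx-Jx',\qquad\gamma=\lim_{\mathcal U}\|d_n-d\|.$$
Accretivity of $A_n$ gives $\|d_n\|\le\|d_n+\lambda(w-d_n)\|$. For $0<\lambda\le1$, Lemma 2.3 turns this into
$$\|d\|+\gamma\le\|d+\lambda(w-d)\|+(1-\lambda)\gamma.$$
Hence $\|d\|\le\|d+\lambda(w-d)\|$ for $0<\lambda\le1$, and by convexity for all $\lambda>0$. So $A$ is m-accretive.

Next, we show that $(y,v)=(Jx,x-Jx)$ is compatible. Apply (2.4) to $(J_nx,x-J_nx)$ with $0<\lambda\le1$, and pass to the limit along $\mathcal U$. The integrands are equicontinuous in $r$, so they converge uniformly on $[0,h]$. By Lemma 2.3,
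$$\|T(h)z-y\|-\|z-y\|\le\int_0^h\frac{\|T(r)z-y-\lambda v\|-\|T(r)z-y\|}{\lambda}\,dr-h\lim_{\mathcal U}\|J_nx-y\|.$$
Dropping the last term and letting $\lambda\downarrow0$, we get (2.3).

Finally, let $x$ be arbitrary, and put $y=(I+\lambda A)^{-1}x$ and $v=(x-y)/\lambda$. Then
$$[u-y,-v]\le\frac{\|u-x\|-\|u-y\|}{\lambda}\qquad\text{for every }u.$$
So (2.3) with $z=x$ and $h=\lambda$ gives $\|x-y\|\le3\delta_x(\lambda)$, which tends to zero with $\lambda$. Thus $D(A)$ is dense. Every trajectory of $S$ satisfies (2.2), and Lemma 2.1(ii) gives (1.1). ∎

These theorems have the following consequences.

**Corollary 3.1** *Let $\mu$ be a σ-finite measure and let $1\le p<\infty$. The following are equivalent.*

(a) *Every nonexpansive semigroup on the whole space $L^p(\mu)$ is given by (1.1) for some m-accretive operator.*

(b) *Every such semigroup is generated by some accretive operator.*

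(c) *Either $p>1$ or $\mu$ is purely atomic.*

**Proof.** Clearly (a) implies (b). Baillon's theorem [8] gives (a) for $p>1$, and Theorem 3.2 gives (a) for $p=1$ and purely atomic $\mu$.

Now let $p=1$, and suppose that $\mu$ is not purely atomic. By Maharam's theorem [19], some set of finite positive measure has, after normalization, the measure algebra of $\Omega_0=\{0,1\}^{\Lambda}$ for an infinite set $\Lambda$. This is also the measure algebra of $\Omega_0\times[0,1]$. Hence $L^1(\mu)$ is isometric to $\mathcal X\oplus_1Y$ for some space $Y$.

Consider the semigroup $T(h)\oplus I$, with $T(h)$ given by (3.1). Let $((F,y),(v,w))$ be a compatible pair. Taking $z=(G,y+w)$ in (2.3), with $G\in\mathcal X$ arbitrary, shows that $(F,v)$ is compatible with (3.1). So $F=0$. An accretive generator would therefore have its domain in $\{0\}\oplus Y$, which is not dense. Thus (b) fails. ∎

**Corollary 3.2** *Let $S$ be the semigroup of Theorem 3.1, and let $f$ be a strict contraction of $L^1[0,1]$ with $f(0)\ne0$. Let $\alpha_n\in(0,1)$ and $s_n>0$ satisfy $s_n\to0$ and $\alpha_n/s_n\to\kappa\in(0,\infty)$. Then the sequence $\{x_n\}$ defined by (1.3) has no norm-convergent subsequence.*

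**Proof.** Apply Lemma 2.2 with $\nu$ uniform on $[0,s_n]$ and $y=x_n$. The corresponding vector $v$ is
$$v_n=\frac{2\alpha_n}{(1-\alpha_n)s_n}\big(f(x_n)-x_n\big).$$
Suppose that a subsequence of $\{x_n\}$ converges to $y$. Pass to the limit in (2.4), and then let $\lambda\downarrow0$. This shows that $(y,2\kappa(f(y)-y))$ is compatible. Theorem 3.1(iii) gives $y=0$ and $f(0)=0$, a contradiction. ∎

**Corollary 3.3** *The semigroup of Theorem 3.1 is not generated by any operator $A$ such that $A+\omega I$ is accretive for some $\omega\ge0$.*

**Proof.** Suppose that such an $A$ generates $S$. Then $D(A)$ is dense, and each $(y,v)\in A$ satisfies (2.3) with the extra term $\omega\|T(r)z-y\|$ under the integral [17, 18].

For $0<\theta<1$, put $z_\theta=y+\theta(z-y)$. Nonexpansiveness gives
$$\|T(h)z-y\|-\|z-y\|\le\|T(h)z_\theta-y\|-\|z_\theta-y\|.$$
Divide by $h$, let $h\downarrow0$ using Remark 2.1, and then let $\theta\downarrow0$. Since $z$ is arbitrary, the upper right derivative of $g(r)=\|T(r)z-y\|$ is at most $[T(r)z-y,-v]\le\|v\|$ at every $r$.

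Hence $g(r)-r\|v\|$ is nonincreasing, so $g(h)-g(0)\le\int_0^hg'(r)\,dr$. Thus (2.3) holds without the extra term. By Theorem 3.1(iii), $D(A)\subseteq\{0\}$, a contradiction. ∎

## 4 Numerical Example

We compute the displacement of two trajectories of (3.1) exactly.

**Example 4.1** Let $F=\frac13\,1_{(0,1]}$ and $G=\frac12\,1_{(0,1]}$, regarded as deterministic elements of $\mathcal X$. Let $h=4^{-n}$ with $n\ge1$.

The fractional part of $2^k/3$ is $\frac13$ or $\frac23$. Hence
$$\mathbb E\big|\phi_{s,t}(\tfrac13)-\tfrac13\big|=\tfrac49\,2^{-k(s,t)}.$$
For $1\le k\le n$, the set of $s\in(0,1-h)$ with $k(s,s+h)=k$ has length $3\cdot4^{k-1}h$. Each of the intervals $(0,h]$ and $(1,1+h]$ contributes $h/3$ to the norm. Therefore
$$\|T(h)F-F\|=\frac{2h}3+\frac49\sum_{k=1}^n3\cdot4^{k-1}2^{-k}h=\frac23\sqrt h .$$

The value $\frac12$ is changed only by rounding at level $0$. So $T(h)G-G$ vanishes almost everywhere outside these two intervals, and $\|T(h)G-G\|=h$.

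| $h$ | $1/4$ | $1/16$ | $1/64$ | $1/256$ |
|---|---|---|---|---|
| $\Vert T(h)F-F\Vert/h$ | $4/3$ | $8/3$ | $16/3$ | $32/3$ |
| $\Vert T(h)G-G\Vert/h$ | $1$ | $1$ | $1$ | $1$ |

The point $F$ is excluded from every compatible pair by (3.2) alone. The point $G$ has a Lipschitz trajectory, but its difference quotients concentrate on sets of measure at most $2h$. Steps 2–4 are needed to exclude all nonzero points with Lipschitz trajectories.

## Conclusion

We have shown that the four axioms of a nonexpansive semigroup do not produce an accretive generator on $L^1[0,1]$. This remains so for a semigroup that is defined on the whole space, preserves order and mass, and has Lipschitz trajectories from a dense set of points. On $\ell^1(\Gamma)$, an m-accretive generator always exists. With Baillon's theorem, this decides GP for semigroups on the whole of $L^p(\mu)$, for σ-finite $\mu$ and $1\le p<\infty$. The case $p=\infty$, and semigroups on proper convex subsets of $\ell^1(\Gamma)$, are not treated here.

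## References

[1] The source paper, on a modified viscosity iterative method for a split equilibrium problem and a fixed point problem for a nonexpansive semigroup in real Hilbert spaces (the available copy omits the title and authors).

[2] M. G. Crandall, T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, *Amer. J. Math.* 93 (1971), 265–298.

[3] T. Shimizu, W. Takahashi, Strong convergence to common fixed points of families of nonexpansive mappings, *J. Math. Anal. Appl.* 211 (1997), 71–83.

[4] S. Plubtieng, R. Punpaeng, Fixed-point solutions of variational inequalities for nonexpansive semigroups in Hilbert spaces, *Math. Comput. Modelling* 48 (2008), 279–286.

[5] Y. Kōmura, Differentiability of nonlinear semigroups, *J. Math. Soc. Japan* 21 (1969), 375–402.

[6] M. G. Crandall, A. Pazy, Semi-groups of nonlinear contractions and dissipative sets, *J. Funct. Anal.* 3 (1969), 376–418.

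[7] M. G. Crandall, T. M. Liggett, A theorem and a counterexample in the theory of semigroups of nonlinear transformations, *Trans. Amer. Math. Soc.* 160 (1971), 263–278.

[8] J.-B. Baillon, Générateurs et semi-groupes dans les espaces de Banach uniformément lisses, *J. Funct. Anal.* 29 (1978), 199–213.

[9] S. Reich, A nonlinear Hille–Yosida theorem in Banach spaces, *J. Math. Anal. Appl.* 84 (1981), 1–5.

[10] K. S. Ha, J. S. Jung, On generators and nonlinear semigroups in Banach spaces, *J. Korean Math. Soc.* 25 (1988), 245–257.

[11] M. G. Crandall, The semigroup approach to first order quasilinear equations in several space variables, *Israel J. Math.* 12 (1972), 108–132.

[12] J. S. Howland, Stationary scattering theory for time-dependent Hamiltonians, *Math. Ann.* 207 (1974), 315–335.

[13] D. E. Alspach, A fixed point free nonexpansive map, *Proc. Amer. Math. Soc.* 82 (1981), 423–424.

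[14] R. Chitashvili, On the nonexistence of a strong solution in the boundary problem for a sticky Brownian motion, *Proc. A. Razmadze Math. Inst.* 115 (1997), 17–31.

[15] B. Tsirelson, Triple points: from non-Brownian filtrations to harmonic measures, *Geom. Funct. Anal.* 7 (1997), 1096–1142.

[16] J. Warren, On the joining of sticky Brownian motion, *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, Springer, 1999, 257–266.

[17] Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse, Orsay, 1972.

[18] I. Miyadera, *Nonlinear Semigroups*, Transl. Math. Monographs 109, American Mathematical Society, 1992.

[19] D. Maharam, On homogeneous measure algebras, *Proc. Nat. Acad. Sci. U.S.A.* 28 (1942), 108–111.
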